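# AN ELEMENTARY CONVERGENCE PROOF FOR INEXACT REGULARIZATION OF $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei and Kanzow proved that, for a complementarity problem with a continuously differentiable $P_0$-function and a nonempty and bounded solution set, the inexact Tikhonov regularization method generates a bounded sequence whose accumulation points are solutions, provided that the regularization parameters and the tolerances tend to zero. Their proof uses the mountain pass theorem, and later proofs use degree theory. We prove the same theorem by minimizing one smooth function over one compact set. The argument is self-contained and needs only elementary calculus.

**Key Words:** Nonlinear complementarity problem, Tikhonov regularization, $P_0$-function, smoothing.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *nonlinear complementarity problem* NCP($F$) asks for a point $x\in\mathbb R^n$ with

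$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0.$$

We write $\mathcal S$ for its solution set. *Tikhonov regularization* replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and solves NCP($F_\varepsilon$), usually only approximately, for values $\varepsilon>0$ tending to zero.

The main theorem of Facchinei and Kanzow [2, Theorem 5.4] justifies this method when $F$ is a $P_0$-function and $\mathcal S$ is nonempty and bounded. If the residuals in the subproblems also tend to zero, then the iterates are bounded and all their accumulation points lie in $\mathcal S$. The difficult part is the boundedness. Its proof in [2] combines three results on a merit function for NCP($F_\varepsilon$):

(a) the merit function is continuously differentiable, and its stationary points solve NCP($F_\varepsilon$);

(b) it is coercive;

(c) by the mountain pass theorem, an iterate far from $\mathcal S$ would produce a stationary point at a positive level.

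Sun [11] obtained a similar theorem for a regularization Newton method. A second approach is due to Ravindran and Gowda [9], who extended the results of [2] to continuous $P_0$-functions and box constraints; see also Gowda and Tawhid [5]. It uses the theory of weakly univalent maps, that is, locally uniform limits of continuous injective maps, for which see Gowda and Sznajder [4]. The deduction is then short, but the work lies in a stability theorem for such maps, which is proved by degree theory.

The proof given here uses no coercivity, no minimax principle, no degree and no fixed point theorem. The idea is to *recover the iterate as the minimizer of an auxiliary problem near $\mathcal S$*. Smoothing the regularized problem gives an injective map $H$ with nonsingular Jacobians. Given an iterate $y$, we minimize $\|H(x)-H(y)\|$ over a compact neighbourhood of $\mathcal S$. If the residual of $y$ and the parameters are small, the minimizer is an interior point. Nonsingularity then makes the minimum zero, and injectivity makes the minimizer equal to $y$. So $y$ lies in the neighbourhood.

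The ingredients are known. The minimization device comes from a textbook proof of the inverse function theorem [10, Theorem 2-11], and the smoothing function is due to Kanzow [7]. The injectivity and nonsingularity in Lemma 3.1 are standard in the analysis of smoothing methods; compare [5, 7] and [6, Lemma 3.1]. The comparison of residuals at a solution and on the boundary of a neighbourhood of $\mathcal S$ appears in [2], and injectivity is the organizing idea of [4, 9]. Our contribution is the observation that these elementary facts already suffice. We are not aware of an earlier proof of the theorem along these lines.

Section 2 fixes the notation. Section 3 contains the minimization argument, and the convergence theorem follows from it in Section 4. Section 5, which is not needed for that theorem, recovers the existence and boundedness of the exact solution path. Section 6 contains some final remarks.

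## 2 Preliminaries

All norms are Euclidean. We use only one class of functions.

**Definition 2.1** *A map $F:\mathbb R^n\to\mathbb R^n$ is a* $P_0$-function *if any two distinct points $x,y$ admit an index $i$ such that*

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)[F_i(x)-F_i(y)]\ge 0 .$$

If $F$ is a $P_0$-function and $\varepsilon\ge0$, then so is $F_\varepsilon$, with the same index $i$.

For $\mu\ge0$, let

$$\varphi_\mu(a,b):=\sqrt{a^2+b^2+\mu^2}-a-b .$$

The function $\varphi:=\varphi_0$ is that of Fischer [3]. It vanishes exactly when $a+b\ge0$ and $ab=0$, that is, when $a\ge0$, $b\ge0$ and $ab=0$. For $\mu>0$, the function $\varphi_\mu$ is smooth and *both of its partial derivatives are negative everywhere*, because the square root exceeds $|a|$ and $|b|$.

For $\varepsilon,\mu\ge0$, define $\Phi_{\varepsilon,\mu}:\mathbb R^n\to\mathbb R^n$ by

$$[\Phi_{\varepsilon,\mu}(x)]_i:=\varphi_\mu\big(x_i,F_{\varepsilon,i}(x)\big),\qquad i=1,\dots,n,$$

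and put

$$\Phi_\varepsilon:=\Phi_{\varepsilon,0},\qquad \Phi:=\Phi_{0,0},\qquad \Psi_\varepsilon:=\tfrac12\|\Phi_\varepsilon\|^2 .$$

Thus $\Psi_\varepsilon$ is the merit function of [2], the zeros of $\Phi_\varepsilon$ are the solutions of NCP($F_\varepsilon$), and $\mathcal S=\Phi^{-1}(0)$ is closed. The triangle inequality gives $|\varphi_\mu(a,b)-\varphi(a,b)|\le\mu$ and $|\varphi(a,b)-\varphi(a,b')|\le2|b-b'|$. Hence, for all $x\in\mathbb R^n$,

$$\|\Phi_{\varepsilon,\mu}(x)-\Phi_\varepsilon(x)\|\le\sqrt n\,\mu
\qquad\text{and}\qquad
\|\Phi_\varepsilon(x)-\Phi(x)\|\le2\varepsilon\|x\| .\tag{1}$$

## 3 Localization of Approximate Solutions

The purpose of this section is to show that a point with a small regularized residual cannot lie far from a nonempty and bounded solution set. The $P_0$-property enters only through the following lemma.

**Lemma 3.1** *Let $F$ be a continuously differentiable $P_0$-function, let $\varepsilon\ge0$ and $\mu>0$, and put $H:=\Phi_{\varepsilon,\mu}$. Then*

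*(a) $H$ is injective;*

*(b) the Jacobian $H'(x)$ is nonsingular for every $x\in\mathbb R^n$.*

**Proof.** Write $G:=F_\varepsilon$, which is a $P_0$-function.

(a) Let $x\ne y$. After interchanging $x$ and $y$ if necessary, there is an index $i$ with $x_i>y_i$ and $G_i(x)\ge G_i(y)$. Since $\varphi_\mu$ is strictly decreasing in each argument, $H_i(x)<H_i(y)$.

(b) Let $d\ne0$, and apply Definition 2.1 to $G$ and the pairs $x+d/l,\ x$ for $l=1,2,\dots$. Some index $i$ occurs for infinitely many $l$. For these $l$ we have $d_i\ne0$ and $d_i[G_i(x+d/l)-G_i(x)]\ge0$. Multiplying by $l$ and passing to the limit gives $d_i[G'(x)d]_i\ge0$. If $p,q<0$ are the partial derivatives of $\varphi_\mu$ at $(x_i,G_i(x))$, then

$$d_i[H'(x)d]_i=p\,d_i^2+q\,d_i[G'(x)d]_i<0 .$$

Hence $H'(x)d\neq0$. □

The next result is the main step.

**Proposition 3.2** *Let $F$ be a continuously differentiable $P_0$-function. Let $C\subset\mathbb R^n$ be a compact set which contains a solution $x^*$ of NCP($F$) and has no solution on its boundary $\partial C$. Put*

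$$m:=\min_{x\in\partial C}\|\Phi(x)\|>0,\qquad R:=\max_{x\in C}\|x\| .$$

*If $\varepsilon\ge0$ and $y\in\mathbb R^n$ satisfy*

$$\|\Phi_\varepsilon(y)\|+2\varepsilon R<m/2,\tag{2}$$

*then $y\in C$.*

**Proof.** Choose $\mu>0$ so small that $\eta:=\|\Phi_\varepsilon(y)\|+2\varepsilon R+2\sqrt n\,\mu<m/2$. Put

$$H:=\Phi_{\varepsilon,\mu},\qquad f(x):=\|H(x)-H(y)\| .$$

By (1), every $x\in C$ satisfies

$$\big|f(x)-\|\Phi(x)\|\big|\le\|H(x)-\Phi(x)\|+\|H(y)\|\le\eta .$$

Therefore

$$f(x^*)\le\eta<m-\eta\le f(x)\qquad\text{for all }x\in\partial C,$$

so $f$ attains its minimum over $C$ at an interior point $z$. The gradient of the differentiable function $\frac12f^2$ vanishes there:

$$H'(z)^T\big(H(z)-H(y)\big)=0 .$$

Lemma 3.1 (b) gives $H(z)=H(y)$, and Lemma 3.1 (a) gives $y=z\in C$. □

## 4 Inexact Regularization Methods

We now turn to the method of [2, Algorithm 5.1]. As in its analysis there, we disregard the stopping test and consider an infinite sequence of iterates.

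**Algorithm 4.1** *For $k=0,1,2,\dots$:*

*(S.1) Select a parameter $\varepsilon_k>0$ and a tolerance $\alpha_k\ge0$.*

*(S.2) Find a point $x^k\in\mathbb R^n$ with $\Psi_{\varepsilon_k}(x^k)\le\alpha_k$.*

The following is the main theorem of [2]. No relation between $\varepsilon_k$ and $\alpha_k$ is required.

**Theorem 4.2** *Let $F$ be a continuously differentiable $P_0$-function for which $\mathcal S$ is nonempty and bounded. Let $\{x^k\}$ be generated by Algorithm 4.1 with $\varepsilon_k\to0$ and $\alpha_k\to0$. Then*

$$\lim_{k\to\infty}\operatorname{dist}(x^k|\mathcal S)=0 .$$

*In particular, $\{x^k\}$ is bounded and each of its accumulation points solves NCP($F$).*

**Proof.** Let $\delta>0$. The set $C:=\{x\mid\operatorname{dist}(x|\mathcal S)\le\delta\}$ is compact and contains $\mathcal S$ in its interior, so Proposition 3.2 applies to it. Since

$$\|\Phi_{\varepsilon_k}(x^k)\|+2\varepsilon_kR\le\sqrt{2\alpha_k}+2\varepsilon_kR\to0,$$

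condition (2) holds with $\varepsilon=\varepsilon_k$ and $y=x^k$ for all large $k$. For these $k$ we obtain $\operatorname{dist}(x^k|\mathcal S)\le\delta$. As $\delta$ was arbitrary, the distances tend to zero. The remaining assertions follow because $\mathcal S$ is compact. □

This completes the proof of the convergence theorem. Proposition 3.2 also yields a known structural result; see Facchinei [1] and Gowda and Sznajder [4].

**Corollary 4.3** *Let $F$ be a continuously differentiable $P_0$-function. If $\mathcal S_0\subseteq\mathcal S$ is nonempty, compact and relatively open in $\mathcal S$, then $\mathcal S_0=\mathcal S$. In particular, a bounded solution set is connected, and an isolated solution is the only solution.*

**Proof.** The set $\mathcal S\setminus\mathcal S_0$ is closed, so it is disjoint from $C:=\{x\mid\operatorname{dist}(x|\mathcal S_0)\le\delta\}$ for some $\delta>0$. Then $\partial C$ contains no solution. Every $y\in\mathcal S$ satisfies (2) with $\varepsilon=0$, and hence lies in $C\cap\mathcal S=\mathcal S_0$. □

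## 5 Existence and Behaviour of the Solution Path

For completeness, we show in this section that Step (S.2) can always be carried out, even with $\alpha_k=0$. This recovers Theorems 3.5 and 4.3 of [2]. Only here do we need a coercivity property, and its proof is essentially that of [2, Proposition 3.4].

**Lemma 5.1** *Let $F$ be a continuous $P_0$-function. If $\|x^k\|\to\infty$ and $\inf_k\varepsilon_k>0$, then $\{\Phi_{\varepsilon_k}(x^k)\}$ is unbounded.*

**Proof.** Suppose that this sequence is bounded. Since $\varphi(a,b)\ge-a$, every component of $x^k$ is bounded below. Passing to a subsequence, we may assume that the components in a nonempty index set $J$ tend to $+\infty$ and that the others are bounded.

Let $y^k$ be obtained from $x^k$ by setting the components in $J$ to zero. Then $\{y^k\}$ is bounded. By Definition 2.1, some $j\in J$ satisfies $F_j(x^k)\ge F_j(y^k)$ along a further subsequence. Hence both $x_j^k$ and $F_j(x^k)+\varepsilon_kx_j^k$ tend to $+\infty$. But for $a,b>0$,

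$$-\varphi(a,b)=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\ge\frac{ab}{a+b}\ge\frac12\min\{a,b\}.$$

So the $j$th component of $\Phi_{\varepsilon_k}(x^k)$ is unbounded, a contradiction. □

**Theorem 5.2** *Let $F$ be a continuously differentiable $P_0$-function. Then*

*(a) for every $\varepsilon>0$, NCP($F_\varepsilon$) has exactly one solution $x(\varepsilon)$;*

*(b) if $\mathcal S$ is nonempty and bounded, then $\operatorname{dist}(x(\varepsilon)|\mathcal S)\to0$ as $\varepsilon\downarrow0$, and the path $\{x(\varepsilon)\mid\varepsilon>0\}$ is bounded.*

**Proof.** (a) By Lemma 5.1, $\|\Phi_\varepsilon(x)\|\to\infty$ as $\|x\|\to\infty$. By (1), the same holds for $\|\Phi_{\varepsilon,\mu}\|$ for each $\mu>0$. Thus $\|\Phi_{\varepsilon,\mu}\|^2$ has a global minimizer $z$, and $\Phi_{\varepsilon,\mu}(z)=0$ by Lemma 3.1 (b). It follows that $\|\Phi_\varepsilon(z)\|\le\sqrt n\,\mu$. Since $\mu$ was arbitrary, the coercive function $\|\Phi_\varepsilon\|$ has minimum value zero, so a solution exists.

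If $x\ne y$ were two solutions, we could assume that $x_i>y_i$ and $F_i(x)\ge F_i(y)$ for some $i$. Then $x_i>0$, which gives the contradiction $0=F_{\varepsilon,i}(x)>F_{\varepsilon,i}(y)\ge0$.

(b) The first assertion is Theorem 4.2 with $\alpha_k=0$. If $\|x(\varepsilon_k)\|\to\infty$ for some sequence of parameters $\varepsilon_k>0$, then Lemma 5.1 forces a subsequence of $\{\varepsilon_k\}$ to tend to zero. This contradicts the first assertion. □

## 6 Final Remarks

The proof of Theorem 4.2 consists of the estimates (1), Lemma 3.1 and Proposition 3.2. The only existence principle it uses is that a continuous function attains its extreme values on a compact set. The smoothing parameter is a device of the proof and plays no part in the algorithm. The assumption that $\mathcal S$ is bounded cannot be dropped, as [2, Example 4.6] shows.

Differentiability of $F$ was used only to conclude that $H(z)=H(y)$ in Proposition 3.2. If $F$ is merely a continuous $P_0$-function, one can appeal at that point to Brouwer's invariance of domain theorem: a continuous injective map from $\mathbb R^n$ to $\mathbb R^n$ takes open sets to open sets. Lemma 3.1 (a) remains valid, so $H(\operatorname{int}C)$ is a neighbourhood of $H(z)$. If $H(z)\ne H(y)$, this neighbourhood contains points closer to $H(y)$, contradicting the minimality of $z$. Thus Theorem 4.2 also holds in the continuous setting of [9], at the price of one topological theorem. Under the assumptions of [2], no such theorem is needed.

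## References

[1] F. Facchinei: *Structural and stability properties of $P_0$ nonlinear complementarity problems.* Mathematics of Operations Research 23, 1998, pp. 735–745.

[2] F. Facchinei and C. Kanzow: *Beyond monotonicity in regularization methods for nonlinear complementarity problems.* SIAM Journal on Control and Optimization 37, 1999, pp. 1150–1161. (Statement numbers refer to the preprint of May 30, 1997.)

[3] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[4] M.S. Gowda and R. Sznajder: *Weak univalence and connectedness of inverse images of continuous functions.* Mathematics of Operations Research 24, 1999, pp. 255–261.

[5] M.S. Gowda and M.A. Tawhid: *Existence and limiting behavior of trajectories associated with $P_0$-equations.* Computational Optimization and Applications 12, 1999, pp. 229–251.

[6] M. Haddou and P. Maheux: *Smoothing methods for nonlinear complementarity problems.* Preprint, arXiv:1006.2030, 2010.

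[7] C. Kanzow: *Some noninterior continuation methods for linear complementarity problems.* SIAM Journal on Matrix Analysis and Applications 17, 1996, pp. 851–868.

[8] J.J. Moré and W.C. Rheinboldt: *On P- and S-functions and related classes of n-dimensional nonlinear mappings.* Linear Algebra and its Applications 6, 1973, pp. 45–68. (Source of Definition 2.1 and, in its Theorem 5.8, of the inequality $d_i[G'(x)d]_i\ge0$ reproved in Lemma 3.1.)

[9] G. Ravindran and M.S. Gowda: *Regularization of $P_0$-functions in box variational inequality problems.* SIAM Journal on Optimization 11, 2000/01, pp. 748–760.

[10] M. Spivak: *Calculus on Manifolds.* W.A. Benjamin, New York, 1965.

[11] D. Sun: *A regularization Newton method for solving nonlinear complementarity problems.* Applied Mathematics and Optimization 40, 1999, pp. 315–339.
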